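# The leading term of the perturbed optimal value of a semidefinite program without strong duality

Claude

*Autonomous unpublished manuscript*

**Abstract**

Consider a semidefinite program (SDP) with $m$ variables, matrices of order $n$ and a nonzero objective. Assume only that it and its dual are feasible. If the dual optimal value $v_{\rm D}$ is attained, the dual solutions determine the first-order effect of a right-hand side perturbation $\epsilon S$. We find the formula that applies when there is no dual solution. Along every direction $S$ that restores strict feasibility, the perturbed value is $v_{\rm D}+(\epsilon\min_{W\in\Lambda}\langle W,S\rangle)^\gamma$, up to terms of higher order. The exponent $\gamma$ does not depend on $S$. The set $\Lambda$ consists of *facial reduction certificates* and is a linear image of a spectrahedron of order at most $n$.

The exponents that occur with $m$ variables are exactly the rationals in $(0,1]$ with denominator at most $2^m$, and this bound persists for hyperbolic programs. Every rational in $(0,1)$ occurs with degree of singularity two, which disproves an estimate stated by Cheung and Wolkowicz. The main tool is a rescaling that turns the perturbed problems into a regular perturbation of a single *tangent program*.

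**Contents.** 1 Introduction. 2 Orders of growth and facial reduction. 3 Gradings. 4 Main results. 5 Conclusion. Appendix A: Proof of Theorem 4.7.

## 1 Introduction

We determine the leading term in the change of the optimal value of an SDP under perturbation, without a constraint qualification. Suppose that the primal and the dual are feasible, the objective is nonzero, and the perturbation direction restores strict feasibility. The perturbed value then tends to the dual optimal value in one of two ways.

- *Case 1: dual attainment.* The leading term is linear. Its coefficient is a minimum over the dual solutions. This case is classical.
- *Case 2: no dual attainment.* The leading term has an order $\gamma<1$. We show that its $1/\gamma$-th power is again a minimum of linear functions of the perturbation. We describe these functions through an SDP that is obtained, after a reformulation, by deleting entries of the data.

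Our starting point is the work of Cheung and Wolkowicz [8], who sought to quantify Case 2. From the error bound of Sturm [20] they derived the estimate $O(\epsilon^{1/2^d})$ for a strictly feasible dual, where $d$ is the degree of singularity. They stated the same estimate for all problems with zero duality gap. Example 2.8 shows that this extension fails.

Later work has sharpened error bounds [12], related the degree of singularity to eigenvalue decay along central paths [19], and studied continuity and limits of perturbed values [18, 21]. Bonnans and Shapiro [6, Section 4.8] treat problems without multipliers under second-order conditions, which lead to expansions in $\sqrt\epsilon$. The existence of *some* Puiseux expansion follows from real algebraic geometry; see [3] for effective bounds in the case of central paths. To our knowledge, neither a general formula for the leading coefficient nor the set of possible exponents was known.

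Several of our ideas have precedents. Rescaling a convex set along a flag is used for hypersurfaces of finite type in [17]. Averaging relations between exponents arise from $2\times2$ minors in the work of Allamigeon, Gaubert and Skomra on generic nonarchimedean spectrahedra [1], and in that of Pataki and Touzov on large solutions [14]. Mediated sets are due to Reznick [15].

### 1.1 Preliminaries

Let $C,A_1,\dots,A_m\in\mathbb S^n$ and $b\in\mathbb R^m$. Put $\mathcal A^*y=\sum_ky_kA_k$ and $\mathcal A(X)=(\langle A_k,X\rangle)_k$. We study the pair

$$v_{\rm P}:=\sup\{b^Ty: C-\mathcal A^*y\succeq0\},\tag{P}$$

$$v_{\rm D}:=\inf\{\langle C,X\rangle:\mathcal A(X)=b,\ X\succeq0\},\tag{D}$$

and the value function

$$\operatorname{val}(S):=\sup\{b^Ty:C+S-\mathcal A^*y\succeq0\}.$$

The sign of $S$ is opposite to that in [8].

**Assumption 1.1** *Both* (P) *and* (D) *are feasible, and $b\ne0$.*

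We call $S$ a *feasible direction* if $C+\epsilon S-\mathcal A^*y\succeq0$ for some $\epsilon>0$ and some $y$. It is a *Slater direction* if this matrix can be made positive definite.

When (P) is feasible, the Slater directions form an open convex cone $\mathcal S$ containing $I$. This cone is dense in the cone of feasible directions, so it contains almost all of them. For $S$ in a compact subset of $\mathcal S$, convexity shows that the problem perturbed by $\epsilon S$ is strictly feasible for all small $\epsilon>0$.

Under Assumption 1.1 we prove that, for every $S\in\mathcal S$,

$$\operatorname{val}(\epsilon S)=v_{\rm D}+\Big(\epsilon\min_{W\in\Lambda}\langle W,S\rangle\Big)^{\gamma}+O\big(\epsilon^{\gamma+2^{1-n}}\big),\tag{1.1}$$

where

$$\begin{cases}\gamma=1,\quad\Lambda=\text{the optimal set of (D)},&\text{if $v_{\rm D}$ is attained};\\ \gamma<1,\quad\Lambda\subseteq\{W\succeq0:\mathcal A(W)=0,\ \langle C,W\rangle=0\},&\text{otherwise.}\end{cases}$$

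We call $\gamma$ the *sensitivity exponent* of (P).

**Remark 1.2** *A finite duality gap is allowed. The value then jumps from $v_{\rm P}$ to $v_{\rm D}$, and* (1.1) *describes what follows the jump.*

### 1.2 Main Contributions

The central result is (1.1), with an explicit semidefinite description of $\Lambda$ (Theorem 4.2). It rests on a normal form in which a singular perturbation becomes a regular one (Theorems 3.3 and 4.1).

We then determine the possible exponents for each number of variables, and for degrees of singularity one and two (Theorem 4.4). We also treat arbitrary feasible directions (Theorem 4.5). For a strictly feasible dual, we treat perturbations of all the data under a directional Slater condition (Theorem 4.6).

Finally, we prove the bound $2^m$ on the denominator for hyperbolic programs (Theorem 4.7). This needs a proof without matrices, since hyperbolicity cones need not be spectrahedral; see [13].

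### 1.3 Outline

Section 2 collects background and examples. Section 3 constructs the normal form. Section 4 states and proves the sensitivity results, except that the proof for hyperbolic programs is in the Appendix.

## 2 Orders of growth and facial reduction

### 2.1 Orders of semialgebraic functions

A real semialgebraic function on $(0,\epsilon_0)$ either vanishes for small $\epsilon$, or equals $\kappa\epsilon^a(1+o(1))$ with $\kappa\neq0$ and $a\in\mathbb Q$ [5]. We call $a$ its *order*. All suprema below are semialgebraic in $\epsilon$, by the Tarski–Seidenberg theorem.

**Lemma 2.1** *Let $\|\cdot\|_\epsilon$ be a semialgebraic family of norms on $\mathbb R^m$, and let $\operatorname{ord}v$ be the order of $\|v\|_\epsilon$. There is an orthonormal basis $f_1,\dots,f_m$ such that, for all $c\ne0$,*

$$\operatorname{ord}\Big(\sum_kc_kf_k\Big)=\min\{\operatorname{ord}f_k:c_k\ne0\}.$$

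**Proof.** By the triangle inequality, the sets $\{0\}\cup\{v:\operatorname{ord}v\ge a\}$ form a chain of subspaces. Take an orthonormal basis that contains a basis of each. $\square$

### 2.2 Regular and reduced programs

We use the conic duality theorem [4]: if one of (P), (D) is strictly feasible and has finite value, then the other has the same value and attains it.

By separation, the $A_k$ are linearly independent and (D) is strictly feasible if, and only if,

$$-\mathcal A^*h\succeq0,\quad b^Th\ge0\quad\Longrightarrow\quad h=0.\tag{2.1}$$

An SDP is *regular* if (2.1) holds and (P) is strictly feasible. The next fact is well known.

**Lemma 2.2** *The optimal value is a Lipschitz function of $(\mathcal A,b,C)$ near the data of a regular SDP.*

**Proof.** Since $\mathcal A$ is onto, nearby instances have primal and dual strictly feasible points close to fixed ones. Their optimal solutions are therefore uniformly bounded. Take two such instances, with values $v,v'$ and Lagrangians $L,L'$, where $L(y,X)=b^Ty+\langle X,C-\mathcal A^*y\rangle$. If $y$ is primal optimal for the first and $X'$ is dual optimal for the second, then $v-v'\le L(y,X')-L'(y,X')$. The right side is at most a constant times the distance between the data. $\square$

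A *facial reduction* step [7] for (P) uses a matrix $W$ with $\mathcal A(W)=0$ and $\langle C,W\rangle=0$ that is positive semidefinite on the current face. It intersects that face with $W^\perp$. The *degree of singularity* is the least number of steps that reach the minimal face containing the feasible slacks.

As in [8, Section 4.4], we begin by reducing the dual. Call an SDP *reduced* if (2.1) holds, $b\ne0$, and $y=0$ is optimal. In particular, $C\succeq0$ in a reduced SDP.

**Lemma 2.3** *Let Assumption 1.1 hold. There are a matrix $P$ with orthonormal columns and a reduced SDP $(\bar{\mathcal A},\bar b,\bar C)$, of order at most $n$ and with at most $m$ variables, with the following properties.*

1. *If the problem perturbed by $S$ is strictly feasible, then $\operatorname{val}(S)=v_{\rm D}+\overline{\operatorname{val}}(P^TSP)$. The map $S\mapsto P^TSP$ takes Slater directions to Slater directions.*
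2. *The map $\bar X\mapsto X=P\bar XP^T$ is a bijection of the dual feasible sets, and $\langle C,X\rangle=v_{\rm D}+\langle\bar C,\bar X\rangle$.*
3. *For $W=P\bar WP^T$, the equations $\mathcal A(W)=0$, $\langle C,W\rangle=0$ are equivalent to $\bar{\mathcal A}(\bar W)=0$, $\langle\bar C,\bar W\rangle=0$.*

**Proof.** Let the columns of $P$ span the range of a dual feasible matrix of maximum rank. Replace each data matrix $M$ by $P^TMP$. The new dual is (D) restricted to its minimal face. It is strictly feasible and has value $v_{\rm D}$, so the new primal attains $v_{\rm D}$ at some $\bar y$.

Translate $\bar y$ to the origin, so that $\bar C=P^T(C-\mathcal A^*\bar y)P$. By dual feasibility, $b$ is orthogonal to the kernel of $y\mapsto P^T(\mathcal A^*y)P$. Restrict $y$ to the orthogonal complement of this kernel. The result is reduced and satisfies items 2 and 3.

Compression by $P$ preserves positive definiteness. Item 1 follows by applying the duality theorem to both perturbed problems and using item 2. $\square$

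### 2.3 Mediated sets

A finite set $M\subset[0,1]$ containing $0$ and $1$ is *mediated* if each of its other elements is the midpoint of two distinct elements of $M$.

**Lemma 2.4** *If a mediated set has $r$ elements in $(0,1)$, then its elements are rational and have a common denominator at most $2^r$.*

**Proof.** Choose one midpoint relation for each of the $r$ elements. This gives a system $(2I-B)a=c$ with integer data. Here $B/2$ is the transition matrix, on $M\cap(0,1)$, of the random walk that moves from a midpoint to one of its two endpoints. The walk can always move upward, so it eventually reaches $0$ or $1$. Thus $B/2$ has spectral radius less than one, and

$$\det(2I-B)=2^r\exp\Big(-\sum_{j\ge1}\tfrac1j\operatorname{tr}\big((B/2)^j\big)\Big)\in(0,2^r].$$

Now apply Cramer's rule. $\square$

### 2.4 Examples

In each example, $S\succeq0$ marks the diagonal positions that contain $\epsilon$. It is a Slater direction, and $v_{\rm P}=0=\lim_{\epsilon\downarrow0}\operatorname{val}(\epsilon S)$. By duality, (D) is feasible and $0\le v_{\rm D}\le\operatorname{val}(\epsilon S)$, so the gap is zero. The dual value is not attained, since attainment would give $\operatorname{val}(\epsilon S)=O(\epsilon)$.

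**Example 2.5 (a square root.)** Maximize $y$ subject to $\begin{bmatrix}1&y\\y&\epsilon\end{bmatrix}\succeq0$. The value is $\sqrt\epsilon$, and the degree of singularity at $\epsilon=0$ is one.

**Example 2.6 (a prescribed exponent.)** Let $0<p<q\le2^m$, with $p$ and $q$ coprime. We use a known economical representation of the geometric mean; see [4, 11, 22]. Start with the formal product

$$\Pi_0=1^{q-p}\,\epsilon^p\,y_m^{2^m-q}.$$

At step $j=1,\dots,m$, the three exponents of $\Pi_{j-1}$ sum to $2^{m-j+1}$ and are not all even. Hence $\Pi_{j-1}=\xi_j^a\,\eta_j^{a'}\zeta^c$, with $a\ge a'$ both odd and $c$ even. Impose the constraint, and define the next product, by

$$\begin{bmatrix}\xi_j&y_j\\y_j&\eta_j\end{bmatrix}\succeq0,\qquad\Pi_j=\xi_j^{(a-a')/2}\,y_j^{a'}\,\zeta^{c/2}.$$

Then $\Pi_m=y_m$. The objective is to maximize $y_m$.

Feasible points satisfy $\Pi_j^2\le\Pi_{j-1}$. Therefore $y_m^{2^m}\le\epsilon^py_m^{2^m-q}$, and $y_m\le\epsilon^{p/q}$.

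Conversely, let $\epsilon>0$. Fix $y_m>0$ and put $y_j=\theta\sqrt{\xi_j\eta_j}$ for $j<m$. Then

$$\sqrt{\xi_m\eta_m}=\kappa_\theta\big(\epsilon^py_m^{2^m-q}\big)^{1/2^m},\qquad\kappa_\theta>0,\quad\kappa_1=1.$$

The choice $\theta=1$, $y_m=\epsilon^{p/q}$ is feasible. The choice $\theta=\frac12$ with $y_m$ small is strictly feasible. At $\epsilon=0$ the point $y=0$ is feasible. Thus $\operatorname{val}(\epsilon S)=\epsilon^{p/q}$ for all $\epsilon\ge0$.

**Example 2.7 (degree of singularity one.)** In Example 2.6, replace $\epsilon$ by a new variable $x$. Add a variable $z$ and the block $\begin{bmatrix}\epsilon&z\\z&y_m\end{bmatrix}$, and maximize $z-x$. The value is

$$\max_{x\ge0}\big(\sqrt\epsilon\,x^{p/(2q)}-x\big)=\kappa\,\epsilon^{1/(2-p/q)},\qquad\kappa>0.$$

These exponents are all the rationals in $(\frac12,1)$. At $\epsilon=0$, some feasible slack is positive definite apart from the row and column of $\epsilon$. So the degree of singularity is one.

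**Example 2.8 (degree of singularity two.)** In Example 2.6, let $\sigma(y)$ be the sum of those diagonal entries that are variables. Add two variables $x,z$ and the constraints

$$\begin{bmatrix}\epsilon&z\\z&x\end{bmatrix}\succeq0,\qquad z-\sigma(y)\ge0.$$

For $\epsilon>0$ these can be satisfied strictly for every $y$. Hence $\operatorname{val}(\epsilon S)=\epsilon^{p/q}$ still.

At $\epsilon=0$, two facial reduction steps suffice. The first uses $S$. The second uses the matrix with entry $1$ at each diagonal position holding some $y_j$ or $z-\sigma(y)$, and entry $-\frac12$ at the two off-diagonal positions holding $z$. On the remaining face, the slack of $y=0$, $z=0$, $x=1$ is positive definite.

One step does not suffice. If $W\succeq0$ and $\mathcal A(W)=0$, the equations for $x$ and $z$ force $W$ to vanish on the scalar block. So the degree of singularity is two.

For $p/q=1/8$ the problem reads

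$$\max\{y_3:\ y_1^2\le\epsilon,\ \ y_2^2\le y_1,\ \ y_3^2\le y_2,\ \ y_1+y_2\le z,\ \ z^2\le\epsilon x,\ \ x\ge0\}.$$

Its value $\epsilon^{1/8}$ contradicts the bound $O(\epsilon^{1/4})$ of [8, Theorem 4.10]. The step that fails is [8, Lemma 4.9]: here, reducing the dual raises the primal degree of singularity from two to three.

## 3 Gradings

### 3.1 A scaling lemma

We first show that a shrinking convex set can be rescaled by powers of $\epsilon$ in a basis that does not depend on $\epsilon$.

**Lemma 3.1** *Let $G\subset[0,1]\times\mathbb R^m$ be compact, convex and semialgebraic. Suppose that all its slices $G_\epsilon$ contain $0$, and that they have nonempty interior for $0<\epsilon<1$. Then there are orthonormal coordinates and rationals $w_1,\dots,w_m\in[0,1]$ such that, with $D_\epsilon=\operatorname{Diag}(\epsilon^{w_k})$:*

1. *for $f\ne0$, the order of $\max_{y\in G_\epsilon}|f^Ty|$ is $\min\{w_k:f_k\ne0\}$;*
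2. *the sets $D_\epsilon^{-1}G_\epsilon$ converge in Hausdorff distance to a compact convex set $G^*$ with nonempty interior.*

*In particular, each compact subset of $\operatorname{int}G^*$ lies in $D_\epsilon^{-1}G_\epsilon$ for small $\epsilon$.*

**Proof.** Apply Lemma 2.1 to the norms $\|f\|_\epsilon=\max_{G_\epsilon}|f^Ty|$. This gives item 1. The orders lie in $[0,1]$, because $G$ is bounded and $G_\epsilon\supseteq2\epsilon G_{1/2}$ for $\epsilon\le\frac12$.

The sets $D_\epsilon^{-1}G_\epsilon$ are uniformly bounded for small $\epsilon$. Their support functions are semialgebraic in $\epsilon$, so they converge pointwise. Hence a Hausdorff limit $G^*$ exists, and $0\in G^*$.

Let $0<\lambda<1$. Taking convex combinations with $(1,0)\in G$ and $(\epsilon,0)\in G$ gives $(1-\epsilon)G_{\lambda\epsilon}\subseteq G_\epsilon$. Multiply by $D_\epsilon^{-1}=D_\lambda D_{\lambda\epsilon}^{-1}$ and let $\epsilon\downarrow0$. This yields $D_\lambda G^*\subseteq G^*$.

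Thus $(\operatorname{span}G^*)^\perp$ is invariant under $D_\lambda$. If it is nonzero, it contains some $f\neq0$ supported on coordinates of a single weight $w$. Then

$$\epsilon^{-w}\|f\|_\epsilon=\max\{|f^Tu|:u\in D_\epsilon^{-1}G_\epsilon\}\to0,$$

contrary to item 1. So $G^*$ spans $\mathbb R^m$. Since it contains $0$, it has nonempty interior. $\square$

### 3.2 The tangent program

**Definition 3.2** *A* grading *of a reduced SDP consists of rational row weights $\alpha_1,\dots,\alpha_n\in[0,1]$, rational variable weights $w_1,\dots,w_m\in[0,1]$, and a rational $\gamma\in(0,1]$. With $\alpha_{ij}=(\alpha_i+\alpha_j)/2$, they must satisfy*

$$C_{ij}=0\ \text{ if }\alpha_{ij}>0,\qquad(A_k)_{ij}=0\ \text{ if }\alpha_{ij}>w_k,\qquad b_k=0\ \text{ if }w_k<\gamma.\tag{3.1}$$

For a matrix $M$, let $M^{[w]}$ keep the entries with $\alpha_{ij}=w$ and have zeros elsewhere. For $u\in\mathbb R^m$, let $u^{[w]}$ keep the coordinates with $w_k=w$. Note that $M^{[0]}$ and $M^{[1]}$ are principal blocks of $M$, padded with zeros.

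Put $\hat A_k=A_k^{[w_k]}$ and $\hat b=b^{[\gamma]}$. The *tangent program* is

$$\psi(S):=\sup\{\hat b^Tu:C+S^{[1]}-\hat{\mathcal A}^*u\succeq0\}.\tag{T($S$)}$$

We call the grading *regular* if T($I$) is a regular SDP and $\psi(I)>0$. In that case T($I$) has a strictly feasible point with positive objective value.

With $R_\lambda=\operatorname{Diag}(\lambda^{\alpha_i/2})$, we have

$$R_\lambda M^{[w]}R_\lambda=\lambda^wM^{[w]}.\tag{3.2}$$

**Theorem 3.3** *After orthogonal changes of coordinates in $\mathbb R^n$ and $\mathbb R^m$, every reduced SDP has a regular grading.*

**Proof.** *The weights.* Let $Z(\epsilon,y)=C+\epsilon I-\mathcal A^*y$ and

$$G_\epsilon=\{y:Z(\epsilon,y)\succeq0,\ b^Ty\ge0\},\qquad0\le\epsilon\le1.$$

This family satisfies the hypotheses of Lemma 3.1; compactness follows from (2.1). Take the coordinates, the weights $w_k$ and the limit $G^*$ from that lemma. Put $\gamma=\min\{w_k:b_k\ne0\}$. Then $\operatorname{val}(\epsilon I)$ has order $\gamma$. It tends to $0$ by compactness, so $\gamma>0$.

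Next apply Lemma 2.1 on $\mathbb R^n$ to the norms given by

$$\|v\|_\epsilon^2=\max_{y\in G_\epsilon}v^TZ(\epsilon,y)v.$$

Let $\alpha_i$ be the order of the squared norm of the $i$-th basis vector. It lies in $[0,1]$, since $Z(\epsilon,0)\succeq\epsilon I$ and the slacks are bounded.

*The zero pattern.* Put $Z_\epsilon(u)=R_\epsilon^{-1}Z(\epsilon,D_\epsilon u)R_\epsilon^{-1}$. Its entries are

$$\epsilon^{-\alpha_{ij}}C_{ij}+\epsilon^{1-\alpha_{ij}}I_{ij}-\sum_k\epsilon^{w_k-\alpha_{ij}}(A_k)_{ij}u_k.$$

For $u\in D_\epsilon^{-1}G_\epsilon$, this matrix is positive semidefinite with uniformly bounded diagonal. Hence all its entries are uniformly bounded. For small $\epsilon$, these sets contain $0$ and a fixed ball. So the constant term and the coefficient of each $u_k$ stay bounded as $\epsilon\downarrow0$. This proves (3.1).

It follows that $Z_\epsilon(u)\to Z_0(u):=C+I^{[1]}-\hat{\mathcal A}^*u$, uniformly on bounded sets. Moreover, $Z_0(u)\succeq0$ and $\hat b^Tu\ge0$ on $G^*$.

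*Primal strict feasibility.* Fix $u\in\operatorname{int}G^*$. Since $\hat b\ne0$, we have $\hat b^Tu>0$.

Suppose that $Z_0(u)v=0$ with $v\ne0$. The affine function $v^TZ_0(\cdot)v$ is nonnegative on $G^*$ and vanishes at an interior point, so it is identically zero. Hence $Z_0(\cdot)v$ vanishes on $G^*$, and therefore everywhere. Since $C$ and $I^{[1]}$ are positive semidefinite, $v$ lies in the common kernel of $C,I^{[1]},\hat A_1,\dots,\hat A_m$.

By (3.2), this kernel is invariant under $R_\lambda$. It therefore contains some $v'\ne0$ supported on rows of a single weight $\alpha$. Then

$$\epsilon^{-\alpha}\|v'\|_\epsilon^2=\max\{v'^TZ_\epsilon(u')v':u'\in D_\epsilon^{-1}G_\epsilon\}\to0.$$

This contradicts Lemma 2.1. Thus $Z_0(u)\succ0$, and $\psi(I)>0$.

*Condition (2.1).* Suppose that $-\hat{\mathcal A}^*h\succeq0$ and $\hat b^Th\ge0$. For each $t\ge0$ we have $Z_0(u+th)\succ0$ and $\hat b^T(u+th)>0$. Hence $u+th\in D_\epsilon^{-1}G_\epsilon$ for small $\epsilon$, and so $u+th\in G^*$. Since $G^*$ is bounded, $h=0$. $\square$

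### 3.3 Arithmetic of the weights

**Proposition 3.4** *In a regular grading, $\gamma$ and all $\alpha_{ij}$ and $w_k$ are multiples of $1/N$ for some positive integer $N\le2^{n-1}$. The denominator of $\gamma$ is also at most $2^m$.*

**Proof.** Let $u$ be strictly feasible for T($I$), with $\hat b^Tu>0$. Its slack has positive diagonal, so each $\alpha_i$ belongs to $M:=\{0,1,w_1,\dots,w_m\}$. Each $w_k$ equals some $\alpha_{ij}$, because $\hat A_k\ne0$. Also $\gamma$ equals some $w_k$, because $\hat b\ne0$.

We claim that every row weight $\alpha\in(0,1)$ is the midpoint of two distinct row weights. If not, the positions of weight $\alpha$ form a principal block. For $h=u^{[\alpha]}$, the matrix $-\hat{\mathcal A}^*h$ is then this block of the slack of $u$, padded with zeros. It is nonzero and positive semidefinite, and $\hat b^Th\in\{0,\hat b^Tu\}$. This contradicts (2.1) for T($I$).

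By the claim, $M$ is mediated. Lemma 2.4 gives the bound $2^m$.

The set $\{0,1,\alpha_1,\dots,\alpha_n\}$ is also mediated. If some $\alpha_i$ lies in $(0,1)$, the claim forces the smallest and largest row weights to be $0$ and $1$. So for $n\ge2$, at most $n-2$ row weights lie in $(0,1)$, and they have a common denominator at most $2^{n-2}$. Let $N$ be twice this denominator. For $n=1$, take $N=1$. $\square$

## 4 Main results

We first show that a regular grading converts the singular perturbation into a regular one.

**Theorem 4.1** *Take a reduced SDP with a regular grading, and let $N$ be as in Proposition 3.4. For all $S$ and all $\epsilon>0$,*

$$\operatorname{val}(\epsilon S)=\epsilon^\gamma\,V(S,\epsilon^{1/N}).$$

*Here $V(S,\delta)$ is the value of an SDP of the same size, whose data are polynomial in $(S,\delta)$ and which equals* T($S$) *at $\delta=0$.*

*If $S\in\mathcal S$, then* T($S$) *is regular, and*

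$$\operatorname{val}(\epsilon S)=\epsilon^\gamma\psi(S)+O(\epsilon^{\gamma+1/N}),\tag{4.1}$$

*uniformly on compact subsets of $\mathcal S$. If also $\gamma<1$, then $\psi(S)>0$.*

**Proof.** Substitute $y=D_\epsilon u$, multiply the slack on both sides by $R_\epsilon^{-1}$, and divide the objective by $\epsilon^\gamma$. The new data are

$$C_{ij}+\epsilon^{1-\alpha_{ij}}S_{ij},\qquad\epsilon^{w_k-\alpha_{ij}}(A_k)_{ij},\qquad\epsilon^{w_k-\gamma}b_k.$$

By (3.1), they are polynomials in $\delta=\epsilon^{1/N}$. At $\delta=0$ they give T($S$).

Let $S\in\mathcal S$. There are $\tau,\sigma>0$ and $y^\circ$ with

$$\tau C+S-\mathcal A^*y^\circ\succeq\sigma I.\tag{4.2}$$

Put $h=(y^\circ)^{[1]}$. By (3.1), the principal block of weight one in (4.2) reads

$$S^{[1]}-\hat{\mathcal A}^*h\succeq\sigma I^{[1]}.\tag{4.3}$$

Let $u$ be strictly feasible for T($I$), with slack $Z_0(u)$ and $\hat b^Tu>0$. By (3.2) and (4.3),

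$$C+S^{[1]}-\hat{\mathcal A}^*(D_\sigma u+h)\succeq R_\sigma Z_0(u)R_\sigma\succ0.$$

So T($S$) is strictly feasible. If $\gamma<1$, this point has objective value $\sigma^\gamma\hat b^Tu>0$.

Condition (2.1) does not involve $S$, so T($S$) is regular. Lemma 2.2 and compactness give (4.1). $\square$

### 4.1 The sensitivity formula

Let Assumption 1.1 hold. Pass to the reduced SDP of Lemma 2.3 and choose a regular grading, absorbing the rotation of the rows into $P$. The dual feasible set of the tangent program is

$$\mathcal X=\{X\succeq0:\hat{\mathcal A}(X)=\hat b\}.$$

If $\gamma=1$, let $\Lambda$ be the optimal set of (D). If $\gamma<1$, let

$$\Lambda=\big\{\gamma^{-1}PX^{[1]}P^T:\ X\in\mathcal X,\ \langle\bar C,X\rangle=1-\gamma\big\}.\tag{4.4}$$

**Theorem 4.2** *Let Assumption 1.1 hold. Then* (1.1) *holds uniformly on compact subsets of $\mathcal S$. We have $\gamma=1$ if, and only if, $v_{\rm D}$ is attained. If $\gamma<1$, then the minimum in* (1.1) *is positive, and every $W\in\Lambda$ satisfies $W\succeq0$, $\mathcal A(W)=0$ and $\langle C,W\rangle=0$.*

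**Proof.** By Lemma 2.3, we may assume that the SDP is reduced. In view of (4.1), the task is to identify $\psi(S)$ for $S\in\mathcal S$.

Any dual optimal $X$ gives

$$\operatorname{val}(\epsilon S)\le\epsilon\langle X,S\rangle.\tag{4.5}$$

Since $\psi(I)>0$, attainment forces $\gamma=1$.

*Case 1: $\gamma=1$.* Let $X_\epsilon$ be dual optimal for the perturbation $\epsilon S$. Then

$$\epsilon^{-1}\langle C,X_\epsilon\rangle+\langle S,X_\epsilon\rangle=\psi(S)+o(1),\qquad\langle C,X_\epsilon\rangle\ge0.$$

Pair (4.2) with $X_\epsilon$. For $\epsilon\le1/\tau$ this gives

$$\sigma\operatorname{tr}X_\epsilon\le\psi(S)-b^Ty^\circ+o(1).$$

So the $X_\epsilon$ have a limit point $X$. It is dual feasible, with $\langle C,X\rangle=0$ and $\langle S,X\rangle\le\psi(S)$. Thus $v_{\rm D}$ is attained. Together with (4.5), this gives $\psi(S)=\min_{W\in\Lambda}\langle W,S\rangle$.

*Case 2: $\gamma<1$.* Since T($S$) is regular,

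$$0<\psi(S)=\min_{X\in\mathcal X}\big(\langle C,X\rangle+\langle S,X^{[1]}\rangle\big).$$

By (3.2), the maps $X\mapsto\lambda^\gamma R_\lambda^{-1}XR_\lambda^{-1}$, for $\lambda>0$, preserve $\mathcal X$. Along the orbit of $X$, the objective is

$$\lambda^\gamma a+\lambda^{\gamma-1}s,\qquad a=\langle C,X\rangle\ge0,\quad s=\langle S,X^{[1]}\rangle.$$

It is at least $\psi(S)>0$ for all $\lambda$, so $a>0$ and $s>0$.

Each orbit therefore contains exactly one point with $a=1-\gamma$. For that point, the minimum over $\lambda$ is $(s/\gamma)^\gamma$, attained at $\lambda=s/\gamma$. Hence $\psi(S)=(\min_{W\in\Lambda}\langle W,S\rangle)^\gamma$.

Finally, $X^{[1]}\succeq0$. By (3.1), it is orthogonal to $C$ and to each $A_k$ with $w_k<1$. If $w_k=1$, then $\langle A_k,X^{[1]}\rangle=\langle\hat A_k,X\rangle=\hat b_k=0$. $\square$

Since $\operatorname{val}$ is monotone in the semidefinite order, we obtain the exact exponent and constant in the estimate sought in [8].

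**Corollary 4.3** *Under Assumption 1.1,*

$$\max_{\|S\|_2\le\epsilon}\operatorname{val}(S)=\operatorname{val}(\epsilon I)=v_{\rm D}+\Big(\epsilon\min_{W\in\Lambda}\operatorname{tr}W\Big)^\gamma+O\big(\epsilon^{\gamma+2^{1-n}}\big).$$

*The minimum is positive. In particular, $\gamma$ does not depend on the grading.*

### 4.2 The possible exponents

**Theorem 4.4** *The following hold for SDPs that satisfy Assumption 1.1.*

1. *The denominator of $\gamma$ is at most $2^{\min\{m,n-1\}}$. Every rational in $(0,1]$ with denominator at most $2^m$ is the exponent of an SDP with $m$ variables and zero duality gap.*
2. *If the degree of singularity is at most one, then $\gamma\ge\frac12$. Every rational in $[\frac12,1)$ occurs with degree one and zero gap.*
3. *Every rational in $(0,1)$ occurs with degree two and zero gap.*

**Proof.** The bound in item 1 is Proposition 3.4. The existence statements follow from Examples 2.5–2.8 and, for $\gamma=1$, from $\max\{y:y\le0\}$.

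It remains to prove the bound in item 2. By hypothesis, there are a feasible slack $Z^\circ$ and a matrix $W\succeq0$ with

$$\mathcal A(W)=0,\qquad\langle C,W\rangle=0,\qquad Z^\circ+W\succ0.$$

Adding $W$ preserves dual feasibility, so the range of $W$ lies in that of $P$. Hence the reduced SDP inherits such a pair, and we may assume that the SDP is reduced.

We now use Sturm's argument [20]. Let $y$ be optimal for the perturbation $\epsilon I$, with slack $Z$. Both are bounded, and $\langle Z,W\rangle=\epsilon\operatorname{tr}W$. Therefore $(C-\mathcal A^*y)W=O(\sqrt\epsilon)$.

The linear system $(C-\mathcal A^*y')W=0$ is consistent, since $Z^\circ W=0$. So it has a solution $y'$ within $O(\sqrt\epsilon)$ of $y$. The matrix $C-\mathcal A^*y'$ is supported on $\ker W$, and its eigenvalues are at least $-O(\sqrt\epsilon)$. On $\ker W$ the matrix $Z^\circ$ is positive definite. A convex combination with weight $O(\sqrt\epsilon)$ on $Z^\circ$ is therefore a feasible slack.

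Thus $y$ is within $O(\sqrt\epsilon)$ of a feasible point, and $\operatorname{val}(\epsilon I)=O(\sqrt\epsilon)$. $\square$

### 4.3 Arbitrary feasible directions

Outside $\mathcal S$, both the limit and the exponent may depend on the direction. For instance, $\operatorname{val}(\epsilon C)=(1+\epsilon)v_{\rm P}$. So the jump asserted in [8, Theorem 4.6] does not occur in every feasible direction.

**Theorem 4.5** *Let* (P) *be feasible, and let $S$ be a feasible direction. Then either $\operatorname{val}(\epsilon S)=+\infty$ for all small $\epsilon>0$, or*

$$\operatorname{val}(\epsilon S)=v_S+\kappa_S\,\epsilon^{\gamma_S}+O\big(\epsilon^{\gamma_S+2^{1-n}}\big).$$

*Here $v_{\rm P}\le v_S\le v_{\rm D}$, and $\gamma_S\in(0,1]$ has denominator at most $2^{\min\{m,n-1\}}$. If $\gamma_S<1$, then $\kappa_S>0$, and $\kappa_S$ is the value of a regular SDP of order at most $n$.*

**Proof.** Choose $(\epsilon_1,y^1)$ in the relative interior of

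$$\{(\epsilon,y):\epsilon\ge0,\ C+\epsilon S-\mathcal A^*y\succeq0\}.$$

Then $\epsilon_1>0$. Let the columns of $Q$ be an orthonormal basis for the range of its slack. All slacks of points in this set have their range in that of $Q$.

Let $y^0$ be feasible for (P), and put $h=(y^1-y^0)/\epsilon_1$. The range condition is affine in $(\epsilon,y)$. Its solutions are $y=y^0+\epsilon h+Bz$, for a fixed matrix $B$ and free $z$. Hence

$$\operatorname{val}(\epsilon S)=b^Ty^0+\epsilon\,b^Th+\operatorname{val}'(\epsilon S'),$$

where the primed problem has data

$$C'=Q^T(C-\mathcal A^*y^0)Q,\quad S'=Q^T(S-\mathcal A^*h)Q,\quad\mathcal A'^*z=Q^T(\mathcal A^*Bz)Q,\quad b'=B^Tb.$$

This problem is feasible, and $S'$ is a Slater direction for it. If $b'=0$, its value is $0$. If its dual is infeasible, its value is $+\infty$ for small $\epsilon>0$. Otherwise Lemma 2.3 and Theorems 3.3 and 4.1 apply. When $\gamma_S<1$, the term $\epsilon b^Th$ is absorbed in the remainder, since $\gamma_S\le1-1/N$.

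Finally, $v_S\ge v_{\rm P}$ by concavity, and $v_S\le v_{\rm D}$ by weak duality. $\square$

### 4.4 Perturbations of all the data

**Theorem 4.6** *Let Assumption 1.1 and* (2.1) *hold, and let $v_{\rm D}$ be unattained. Perturb the data to $(A_k+\epsilon B_k,\ b+\epsilon c,\ C+\epsilon S)$. Suppose that $S-\sum_k\bar y_kB_k\in\mathcal S$ for some optimal solution $\bar y$ of* (P). *Then the perturbed value is*

$$v_{\rm D}+\Psi\epsilon^\gamma+O\big(\epsilon^{\gamma+2^{1-n}}\big),$$

*where $\gamma$ is the sensitivity exponent of* (P), *and $\Psi>0$ is the value of the regular SDP* (4.6).

**Proof.** Translate $\bar y$ to $0$. This subtracts $v_{\rm D}+O(\epsilon)$ from the value, and leaves a reduced SDP with $S\in\mathcal S$. Choose a regular grading and rescale as in Theorem 4.1. The data are again polynomial in $\delta=\epsilon^{1/N}$. Since $\gamma<1$, at $\delta=0$ they give

$$\Psi=\sup\Big\{\hat b^Tu:\ C+S^{[1]}-\hat{\mathcal A}^*u-\sum_{w_k=0}u_kB_k^{[1]}\succeq0\Big\}.\tag{4.6}$$

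Take $u,h,\sigma$ from the proof of Theorem 4.1. Since $0$ is feasible for T($I$), we may replace $u$ by an arbitrarily small positive multiple. Then $\sum_{w_k=0}u_kB_k^{[1]}\preceq\frac\sigma2I^{[1]}$. By (4.3), the point $D_{\sigma/2}u+h$ is strictly feasible for (4.6), and its objective value is positive.

Next let $g$ satisfy the two inequalities in (2.1) for the data of (4.6). The principal block of weight zero gives $-\hat{\mathcal A}^*g^{[0]}\succeq0$, and $\hat b^Tg^{[0]}=0$. Regularity of T($I$) gives $g^{[0]}=0$. The terms $B_k^{[1]}$ then drop out, and regularity gives $g=0$.

Thus (4.6) is regular, and Lemma 2.2 completes the proof. $\square$

### 4.5 Hyperbolic programs

The bound $2^m$ holds for every hyperbolicity cone, of any degree. The definitions and the proof are in Appendix A.

**Theorem 4.7** *Let $K$ be a hyperbolicity cone, let $L$ be a linear map, and let*

$$\varphi(\epsilon)=\sup\{b^Ty:\ y\in\mathbb R^m,\ c+\epsilon s-Ly\in K\}$$

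*be finite on $[0,\epsilon_0]$, where $\epsilon_0>0$. Put $v=\lim_{\epsilon\downarrow0}\varphi(\epsilon)$. Then either $\varphi(\epsilon)=v+O(\epsilon)$, or*

$$\varphi(\epsilon)=v+\kappa\epsilon^\gamma+o(\epsilon^\gamma),$$

*where $\kappa>0$ and $\gamma\in(0,1)$ is rational with denominator at most $2^m$.*

With Example 2.6, this shows that the known second-order cone models of powers use the fewest possible variables, even among hyperbolic programs.

**Corollary 4.8** *Let $0<p<q$ be coprime. A program of the form in Theorem 4.7 with $m$ variables can have $\varphi(\epsilon)=\epsilon^{p/q}$ on $[0,1]$ if, and only if, $q\le2^m$.*

## 5 Conclusion

For a feasible primal-dual pair with nonzero objective, the classical sensitivity formula survives the loss of dual solutions along Slater directions. Normalized facial reduction certificates take the place of the multipliers, and a rational power appears. The number of variables bounds the denominator of this power sharply. The primal degree of singularity gives no positive lower bound on the power once it equals two.

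We have proved that a regular grading exists. A proposed grading can be verified from the zero pattern (3.1), linear independence of the $\hat A_k$, and primal and dual strictly feasible points of T($I$), the primal one with positive objective value. We have not given an efficient method for finding a grading.

## Appendix A Proof of Theorem 4.7

A real homogeneous polynomial $F$ on a space $V$ is *hyperbolic* with respect to $e$ if $F(e)\ne0$ and $t\mapsto F(x+te)$ has only real roots for every $x\in V$. Its *open cone* $\Gamma^\circ$ is the component of $\{F\neq0\}$ that contains $e$. The closure $\Gamma$ is a *hyperbolicity cone*.

By Gårding's results [9], $\Gamma^\circ$ is convex, and $F$ is hyperbolic with respect to each of its points. Thus $F$ has no zeros on the tube $V+\mathrm i\,\Gamma^\circ$. Also, $x\in\Gamma^\circ$ if, and only if, all roots of $F(x+te)$ are negative.

Call a closed convex cone *hyperbolic* if it is a hyperbolicity cone in its linear span. Products of such cones are hyperbolic, and so are their faces [10]. Hence linear preimages are hyperbolic: compose the linear map with the polynomial of the smallest face that contains the image.

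The next two lemmas are standard consequences of Hurwitz's theorem. The second is a form of localization [2].

**Lemma A.1** *Let $F_\epsilon$ be hyperbolic polynomials of one degree that converge to $F_0\neq0$. Suppose that their cones $\Gamma_\epsilon$ contain a fixed open ball with center $e$. Then $F_0$ is hyperbolic with respect to $e$, and each point of its open cone lies in $\Gamma_\epsilon$ for small $\epsilon$.*

**Proof.** Let $U$ be the open cone generated by the ball. By Hurwitz's theorem, $F_0$ has no zeros on $V+\mathrm iU$. So it is hyperbolic with respect to $e$. The roots of $F_\epsilon(x+te)$ converge to those of $F_0(x+te)$, which gives the second claim. $\square$

**Lemma A.2** *If $\Gamma$ is hyperbolic and $z\in\Gamma$, then the closure of the image of $\Gamma$ modulo $\mathbb Rz$ is hyperbolic.*

**Proof.** Work in $V=\operatorname{span}\Gamma$. Let $\lambda^kF_0(x)$ be the leading term in $\lambda$ of $F(x+\lambda z)$. Then $F_0$ is invariant under translation by $z$. By Hurwitz's theorem, it has no zeros on $V+\mathrm i\,\Gamma^\circ$. So it is hyperbolic, with open cone $\Gamma_0^\circ\supseteq\Gamma^\circ+\mathbb Rz$.

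Conversely, let $x\in\Gamma_0^\circ$. Choose $T>0$ with $x+Te\in\Gamma^\circ$. Since $F_0(x+te)\ne0$ on $[0,T]$, also $F(x+\lambda z+te)\neq0$ on $[0,T]$ for large $\lambda$. As $x+\lambda z+Te\in\Gamma^\circ$, we get $x+\lambda z\in\Gamma^\circ$. Hence $\Gamma_0^\circ=\Gamma^\circ+\mathbb Rz$. $\square$

Now let $\Gamma\subseteq\mathbb R^d$ be the hyperbolicity cone of $F$. For a scalar $\epsilon$, write $\epsilon^a=(\epsilon^{a_1},\dots,\epsilon^{a_d})$. For a vector $x$, write $x^\mu=\prod_jx_j^{\mu_j}$. Let $\circ$ denote the entrywise product, $\mathbf e_j$ the unit vectors, and $\mathbf 1$ their sum.

Consider the hyperplanes $(\mu-\nu)^Ta=0$, where $\mu\neq\nu$ are exponents of monomials of $F$. They divide $\mathbb R^d$ into open chambers. For $a$ in a compact subset of a chamber and $u$ in a compact subset of the positive orthant, one monomial dominates $F(\epsilon^a\circ u)$ uniformly as $\epsilon\downarrow0$. Since $F$ vanishes on the boundary of $\Gamma$, connectedness leaves two possibilities. The chamber is *inner* if all these points lie in $\Gamma$ for small $\epsilon$, and *outer* if none do.

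**Lemma A.3** *Suppose that an inner and an outer chamber share a wall. Then the normal of the wall that points to the inner chamber is a positive multiple of $2\mathbf e_i-\mathbf e_j-\mathbf e_k$, where $j,k\neq i$ and possibly $j=k$.*

**Proof.** Let $g$ be the primitive integer normal pointing to the inner chamber. Its entries sum to zero, since $F$ is homogeneous. Take $a$ on the wall and on no other hyperplane. The terms of lowest order in $\epsilon$ of $F(\epsilon^a\circ x)$ form a polynomial

$$F_0(x)=x^\mu f(x^g),$$

where $f$ is a univariate polynomial with $f(0)\ne0$.

Choose $\delta>0$ so that the segment from $a-\delta g$ to $a+\delta g$ meets no other hyperplane. Fix a small $\eta_0>0$. For $u$ near $\mathbf 1$, small $\epsilon$ and all $\eta\in[\epsilon^\delta,\eta_0]$, the monomial $x^\mu$ dominates $F$ at $\epsilon^a\circ\eta^g\circ u$. Indeed, the other monomials of $F_0$ are smaller by a factor $O(\eta_0)$, and the remaining monomials by a positive power of $\epsilon$.

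At $\eta=\epsilon^\delta$ this point lies in $\Gamma$, so it also does at $\eta=\eta_0$. Thus the cones $\Gamma_\epsilon=\epsilon^{-a}\circ\Gamma$ contain a fixed ball around $e=\eta_0^g$. The same argument with $-g$ shows that $\eta_0^{-g}\notin\Gamma_\epsilon$ for small $\epsilon$.

By Lemma A.1, $F_0$ is hyperbolic with respect to $e$, and $\eta_0^{-g}$ is outside its open cone. So $F_0$ vanishes somewhere on the curve $\eta^g$, $\eta_0<\eta\le1/\eta_0$. Hence $f$ has a root $\theta>e^g$.

Write $g=g^+-g^-$, with nonnegative parts of disjoint support. The binomial

$$\beta(x)=\theta x^{g^-}-x^{g^+}$$

divides $F_0$, so it is hyperbolic with respect to $e$. The set $\Omega=\{x>0:\beta(x)>0\}$ contains $e$. It is connected, being a half-space in logarithmic coordinates. It is therefore the intersection of the positive orthant with the open cone of $\beta$, and so it is convex.

Suppose that $g^+$ has two nonzero entries $i,i'$. Then $\Omega$ contains a point with $x_i$ arbitrarily large, $x_{i'}$ small enough and all other entries $1$. It contains a similar point with $i$ and $i'$ exchanged. Their midpoint is outside $\Omega$, a contradiction. Thus $g^+=\ell\,\mathbf e_i$.

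The point $e'=\mathbf 1-\mathbf e_i$ is a limit of points of $\Omega$, and $\beta(e')=\theta>0$. So it lies in the open cone of $\beta$. Therefore $\beta(\mathbf e_i+te')=\theta t^\ell-1$ has only real roots, which forces $\ell\le2$. $\square$

**Lemma A.4** *Let $\Gamma\subseteq\mathbb R^d$ be a hyperbolicity cone, and let $0=\omega_1<\dots<\omega_d=1$. Suppose that $\epsilon^\omega\in\Gamma$ for small $\epsilon$. Suppose also that $x_j=O(\epsilon^{\omega_j})$, uniformly over $x\in\Gamma$ with $x_1=1$ and $x_d=\epsilon$. Then $\{\omega_1,\dots,\omega_d\}$ is mediated.*

**Proof.** Suppose that $\omega_i$, with $1<i<d$, is not a midpoint of two other elements. Choose $\rho>0$ so that $2a_i\ne a_j+a_k$ for all $j,k\ne i$ whenever $\|a-\omega\|\le2\rho$.

Let $\mathcal O$ be the set of $a$ for which the polygonal line through the points $(\omega_j,a_j)$ has positive, strictly decreasing slopes. This set is open, and $\omega$ lies in its closure. For $a\in\mathcal O$ there are $s_j>0$ and $c_j$ such that $c_j+s_j\omega_l\ge a_l$, with equality exactly when $l=j$. Since $\Gamma$ is a convex cone, for small $\epsilon$ it contains

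$$\sum_j\epsilon^{c_j}(\epsilon^{s_j})^\omega=\epsilon^a\circ(\mathbf 1+o(1)).$$

So every chamber that meets $\mathcal O$ is inner.

Take a generic $a\in\mathcal O$ within $\rho$ of $\omega$. The segment from $a$ to $a'=a-\rho\mathbf e_i$ has its endpoints in chambers and crosses one hyperplane at a time. To pass from an inner to an outer chamber, it would have to cross a wall whose inner normal has $g_i>0$. By Lemma A.3, such a wall lies in a hyperplane $2a_i=a_j+a_k$. The choice of $\rho$ excludes this. Hence $\epsilon^{a'}\in\Gamma$ for small $\epsilon$.

Divide this point by its first coordinate and apply the growth hypothesis. We get

$$a_i-\rho-a_1\ge\omega_i(a_d-a_1).$$

Letting $a\to\omega$ gives $\rho\le0$, a contradiction. $\square$

**Proof of Theorem 4.7.** The function $\varphi$ is concave and semialgebraic, so $v$ is finite. If $\varphi-v$ is not $O(\epsilon)$, then $\varphi-v\sim\kappa\epsilon^\gamma$ with $\gamma\in(0,1)$ rational. Concavity gives $\kappa>0$. After rescaling $s$, we may assume that $v\le\varphi<\infty$ on $(0,2]$.

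*Reduction to compact slices.* The cone

$$\Gamma=\{(\tau,\epsilon,y):\ \tau c+\epsilon s-Ly\in K,\ \ \tau\ge0,\ \ \epsilon\ge0,\ \ b^Ty\ge v\tau\}$$

is hyperbolic. For $0<\epsilon<2$, the point $(1,\epsilon)$ is interior to its projection on the first two coordinates. So the slice over $(1,\epsilon)$ meets the relative interior of $\Gamma$. The supremum of $b^Ty$ on this slice is $\varphi(\epsilon)$.

Suppose that $\Gamma$ contains a nonzero point $z=(0,0,h)$. Then $b^Th=0$, because $\varphi$ is finite. Replace $\Gamma$ by the closure of its image modulo $\mathbb Rz$. By Lemma A.2, the new cone is hyperbolic. The suprema are unchanged, since closure commutes with slices that meet the relative interior [16, Corollary 6.5.1]. The number of variables drops by one.

After finitely many such steps, the set

$$G=\{(\epsilon,y):0\le\epsilon\le1,\ (1,\epsilon,y)\in\Gamma\}$$

is compact. Its slice $G_0$ is then nonempty. On $G_0$ we have $b^Ty\ge v$ by construction and $b^Ty\le v$ by convexity.

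*The weights.* Choose $y^0\in G_0$ and $y^1\in G_1$, and replace $y$ by $y-\tau y^0-\epsilon(y^1-y^0)$. Now every $G_\epsilon$ contains $0$, and $\max_{G_\epsilon}|b^Ty|$ has order $\gamma$. By convexity, the span of $G_\epsilon$ is the same for all $0<\epsilon<1$. Restrict $y$ to this span and apply Lemma 3.1. Then $\gamma$ is one of the weights $w_k$.

Let $0=\omega_1<\dots<\omega_d=1$ list the distinct weights together with $0$ and $1$. Thus $d-2\le m$. Choose $u\in\operatorname{int}G^*$ with no zero coordinate, and collect equal powers of $\epsilon$:

$$(1,\epsilon,D_\epsilon u)=\sum_{j=1}^d\epsilon^{\omega_j}z^j.$$

The cone $\Gamma'=\{x\in\mathbb R^d:\sum_jx_jz^j\in\Gamma\}$ is hyperbolic. It contains $\epsilon^\omega$ for small $\epsilon$, and these points span $\mathbb R^d$.

If $x\in\Gamma'$ has $x_1=1$ and $x_d=\epsilon$, then the $y$-part of $\sum_jx_jz^j$ lies in $G_\epsilon$. Hence $x_j=O(\epsilon^{\omega_j})$. By Lemma A.4, the set $\{\omega_j\}$ is mediated. By Lemma 2.4, the denominator of $\gamma$ is at most $2^{d-2}\le2^m$. $\square$

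## References

[1] X. Allamigeon, S. Gaubert, and M. Skomra. Tropical spectrahedra. *Discrete Comput. Geom.*, 63:507–548, 2020.

[2] M.F. Atiyah, R. Bott, and L. Gårding. Lacunas for hyperbolic differential operators with constant coefficients I. *Acta Math.*, 124:109–189, 1970.

[3] S. Basu and A. Mohammad-Nezhad. On the complexity of analyticity in semi-definite optimization. arXiv:2301.06257, 2023.

[4] A. Ben-Tal and A. Nemirovski. *Lectures on Modern Convex Optimization*. SIAM, 2001.

[5] J. Bochnak, M. Coste, and M.-F. Roy. *Real Algebraic Geometry*. Springer, 1998.

[6] J.F. Bonnans and A. Shapiro. *Perturbation Analysis of Optimization Problems*. Springer, 2000.

[7] J.M. Borwein and H. Wolkowicz. Regularizing the abstract convex program. *J. Math. Anal. Appl.*, 83:495–530, 1981.

[8] Y.-L. Cheung and H. Wolkowicz. Sensitivity analysis of semidefinite programs without strong duality. Technical report, University of Waterloo, version of June 30, 2014.

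[9] L. Gårding. An inequality for hyperbolic polynomials. *J. Math. Mech.*, 8:957–965, 1959.

[10] B.F. Lourenço, V. Roshchina, and J. Saunderson. Hyperbolicity cones are amenable. *Math. Program.*, 204, 2024.

[11] Y. Morenko, A. Vinel, Z. Yu, and P. Krokhmal. On $p$-norm linear discrimination. *European J. Oper. Res.*, 231, 2013.

[12] M. Nishijima, G. Li, and B.F. Lourenço. Radial-type error bounds for semidefinite feasibility problems without strict feasibility: qualitative estimates and asymptotic tightness. arXiv:2608.09013, 2026.

[13] OpenAI. An exact semidefinite lift of a nonspectrahedral hyperbolicity cone. Preprint, github.com/openai/math, 2026.

[14] G. Pataki and A. Touzov. How do exponential size solutions arise in semidefinite programming? arXiv:2103.00041, 2021.

[15] B. Reznick. Forms derived from the arithmetic-geometric inequality. *Math. Ann.*, 283:431–464, 1989.

[16] R.T. Rockafellar. *Convex Analysis*. Princeton University Press, 1970.

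[17] H. Schulz. Convex hypersurfaces of finite type and the asymptotics of their Fourier transforms. *Indiana Univ. Math. J.*, 40:1267–1275, 1991.

[18] Y. Sekiguchi and H. Waki. Perturbation analysis of singular semidefinite programs and its applications to control problems. arXiv:1607.05568, 2016.

[19] S. Sremac, H.J. Woerdeman, and H. Wolkowicz. Error bounds and singularity degree in semidefinite programming. arXiv:1908.04357, 2019.

[20] J.F. Sturm. Error bounds for linear matrix inequalities. *SIAM J. Optim.*, 10:1228–1248, 2000.

[21] T. Tsuchiya, B.F. Lourenço, M. Muramatsu, and T. Okuno. A limiting analysis on regularization of singular SDP and its implication to infeasible interior-point algorithms. arXiv:1912.09696, 2019.

[22] J. Wang. Weighted geometric mean, minimum mediated set, and optimal simple second-order cone representation. *SIAM J. Optim.*, 34, 2024.
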